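\documentclass[reqno]{amsart}
\usepackage{hyperref}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\one{{\mathbf{1}}}
\def\D{{\mathcal{D}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Constant rank conditions and Pontryagin principles]{Constant rank conditions without continuous differentiability, and Pontryagin principles in infinite horizon and discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, in finite dimension, the conditions of constant rank, of constant positive linear dependence and of quasinormality remain constraint qualifications for data which are not continuously differentiable. The active constraints are Fr\'echet differentiable at the solution, and the others are lower semicontinuous there. Those which act as equalities to first order are continuous near the solution and, for the first two conditions, G\^ateaux differentiable or Lipschitz near it. If their differentials have rank $r$, a homological criterion tells exactly which assumptions of dependence on positively dependent sets of $r+1$ of them give the multiplier rule. We deduce that the weak Pontryagin principles of Blot and Ngo for equality and inequality constraints hold, under their assumptions of invertibility or positivity, with these qualifications in place of linear independence and of the Mangasarian-Fromovitz condition.
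\end{abstract}
\maketitle

\section{Introduction}
Our purpose is to dispense with the linear independence which remains in the Pontryagin principles of Blot and Ngo \cite{BN}, without going back to continuously differentiable data. We begin with the problems.
\vskip2mm
For each $t \in \N$ we are given an open set $X_t \subset \R^n$, a set $U_t \subset \R^d$, a function $\phi_t : X_t \times \R^d \to \R$, and a mapping $f_t : X_t \times \R^d \to \R^n$ with $f_t(X_t \times U_t) \subset X_{t+1}$. The dynamics is one of the following.
\begin{itemize}
\item[(Di)] $x_{t+1} \leq f_t(x_t,u_t)$ coordinatewise, $t \in \N$.
\item[(De)] $x_{t+1} = f_t(x_t,u_t)$, $t \in \N$.
\end{itemize}
Fix $\sigma \in X_0$ and $k \in \{i,e\}$. A process $(\underline{x},\underline{u}) \in \prod_t X_t \times \prod_t U_t$ is admissible if it obeys (Dk) and $x_0 = \sigma$. Put $S_h(\underline{x},\underline{u}) := \sum_{t=0}^h \phi_t(x_t,u_t)$. One seeks an admissible process $(\underline{\hat{x}},\underline{\hat{u}})$ with one of three properties.
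\begin{itemize}
\item[$(P^1_k)$] It maximizes $\lim_h S_h$ among the admissible processes for which this limit exists in $\R$.
\item[$(P^2_k)$] $\limsup_h (S_h(\underline{\hat{x}},\underline{\hat{u}}) - S_h(\underline{x},\underline{u})) \geq 0$ for every admissible $(\underline{x},\underline{u})$.
\item[$(P^3_k)$] $\liminf_h (S_h(\underline{\hat{x}},\underline{\hat{u}}) - S_h(\underline{x},\underline{u})) \geq 0$ for every admissible $(\underline{x},\underline{u})$.
\end{itemize}

When $U_t$ is given by equalities and inequalities, two kinds of multiplier rules are available. The first kind goes back to Halkin \cite{Ha}; see also \cite{HR,Bl}. It needs differentiability only at the solution, but a useful conclusion requires the equality constraints to have linearly independent differentials. This is the kind used in \cite{BN}.

The second kind allows dependent constraints. It includes the quasinormality of Hestenes \cite{He}, the constant rank condition of Janin \cite{Ja}, constant positive linear dependence \cite{QW,AMS}, and constant rank of the subspace component \cite{AHSS,KMO}. The last condition is applied to discrete-time control in finite horizon in \cite{AAO}. The results of this kind which are known to us either assume data of class $C^1$, or are expressed with generalized derivatives of Lipschitz data, as in \cite{BTV,YZ}. At a point of mere differentiability a generalized derivative can be much larger than the differential. For other treatments of the control sets, with vector fields of class $C^1$, see \cite{BB,KG}.

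We prove one rule which contains the rule of Halkin and the four conditions just listed. Its simplest new case is the following substitute for the rank theorem. \emph{Let $e : \R^d \to \R^m$ be continuous and G\^ateaux differentiable near $\hat{u}$, and Fr\'echet differentiable at $\hat{u}$. If the rank of $D_Ge(u)$ does not exceed that of $De(\hat{u})$ for almost every $u$ near $\hat{u}$, then each vector of $\ker De(\hat{u})$ is tangent to the level set of $e$ through $\hat{u}$.} The differentials need not be continuous, bounded or integrable. The classical proof deletes the dependent equations, which is no longer possible (Example \ref{ex1}). Nor can one rely on mappings of small rank having negligible images, because of Kaufman's example \cite{Ka}.
\vskip1mm
The paper is organized as follows. Section 2 fixes the notation and lists the known results which are used.

Section 3 treats static problems. We introduce a qualification (Q) which follows from each of the four conditions above and from the assumptions of \cite{BN} (Proposition \ref{compare}). We prove a covering theorem (Theorem \ref{cover}) and the multiplier rule (Theorem \ref{rule}). Both hold under a homological condition which is weaker than (Q), and Theorem \ref{converse} shows that this condition is the weakest of its form. Minimal conditions on the Jacobian matrix at the solution alone were studied in \cite{HR}. The proof arranges that Sard's lemma is applied to the constraints only between spaces of equal dimension. We borrow the subspace component from \cite{AHSS}. The use of topological degree in place of continuity of the differential is familiar from \cite{Ha} and from the inversion of everywhere differentiable mappings \cite{SR}.

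In Section 4 the optimal controls are interior and the system is (De). For vector fields which are differentiable, or Lipschitz and differentiable along the optimal process, a rank condition on the end-point mappings gives a principle in normal form (Theorem \ref{normal}).

In Section 5 the controls are constrained. Theorems \ref{thDi} and \ref{thDe} contain Theorems 4.7 and 4.8 of \cite{BN}. They keep the assumptions made there on the criterion and on the vector field, including invertibility or positivity, and they ask only (Q) of the constraints.

Section 6 gives examples. In particular the constant positive generator condition, which comes next in the hierarchy of \cite{AHSS}, ceases to be a qualification when the differentials are discontinuous.

\section{Notation and Recall}
We write $D$ and $D_G$ for Fr\'echet and G\^ateaux differentials. An additional index $1$ or $2$ denotes the partial differential in the state or in the control. The gradient is the vector of the partial derivatives. A mapping $\Phi$ is \emph{radially Lipschitz} at $u$ if
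$$\limsup_{s \downarrow 0} s^{-1}|\Phi(u+sv) - \Phi(u)| < +\infty \quad \text{for every vector } v.$$
This holds if $\Phi$ is G\^ateaux differentiable at $u$, or Lipschitz near $u$. A finite family of linear forms is \emph{positively dependent} if its convex hull contains $0$.

The Euclidean norm is $|\cdot|$. For a finite set $J$ and $y \in \R^J$ we put $\|y\| := \max_i |y_i|$, $y^- := (\max(-y_i,0))_i$, and $y_I := (y_i)_{i \in I}$ when $I \subset J$. All the coordinates of $\one$ equal $1$. A null set is a set of Lebesgue measure zero.

We use the reduction to finite horizon of \cite{BCh}, in the form of \cite[Theorem 2.1]{BN}.

\begin{theorem}\label{reduction}
Let $(\underline{\hat{x}},\underline{\hat{u}})$ solve $(P^j_k)$, with $j \in \{1,2,3\}$ and $k \in \{i,e\}$, and let $h \geq 1$. Then $(\hat{x}_1,\dots,\hat{x}_h,\hat{u}_0,\dots,\hat{u}_h)$ maximizes $S_h$ under the constraints $x_t \in X_t$, $u_t \in U_t$ and {\rm (Dk)} for $t \leq h$, where $x_0 = \sigma$ and $x_{h+1} = \hat{x}_{h+1}$.
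\end{theorem}

From \cite{Fe} we use the extension theorem for Lipschitz mappings, the differentiability theorems of Rademacher and Stepanov, and two further facts. The first follows from the area formula, and the second from Sard's theorem and the coarea formula.
\begin{itemize}
\item[(M1)] Let $N$ be a smooth submanifold of dimension $k$ of a Euclidean space and let $\Phi : N \to \R^k$ be Lipschitz. If the differential of $\Phi$ is singular at almost every point of a Borel set $S \subset N$, then $\Phi(S)$ is null.
\item[(M2)] Let $\Psi : \R^m \to \R^{m-k}$ be of class $C^\infty$ and let $Z \subset \R^m$ be null. For almost every $b$, the set $N = \Psi^{-1}(b)$ is empty or a submanifold of dimension $k$, and $Z \cap N$ is null in $N$.
\end{itemize}

Homology is singular homology with integer coefficients, and $\tilde{H}_{-1}(\emptyset) = \mathbb{Z}$. From \cite{Hat} we use excision, the theorem of Hurewicz, and the natural K\"unneth isomorphism
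\begin{equation}\label{kunneth}
H_{k+m}\big((Y,\Gamma) \times (\R^m,\R^m \setminus \{0\})\big) \cong H_k(Y,\Gamma) \qquad (\Gamma \text{ open in } Y).
\end{equation}

\section{Multiplier rules with dependent constraints}
Let $(g_i)_{i \in M}$ be a finite family of real functions defined near $\hat{u} \in \R^d$, and let
$$U := \{u : g_i(u) \geq 0 \text{ for all } i \in M\}$$
contain $\hat{u}$. An equality $e = 0$ is always written as the two inequalities $e \geq 0$ and $-e \geq 0$. Let $M_0 := \{i : g_i(\hat{u}) = 0\}$. We assume throughout this section:
\begin{itemize}
\item[(S1)] $g_i$ is Fr\'echet differentiable at $\hat{u}$ if $i \in M_0$, and lower semicontinuous at $\hat{u}$ otherwise.
\end{itemize}
For $i \in M_0$ put $\ell_i := Dg_i(\hat{u})$, and define
$$K := \{v : \ell_i(v) \geq 0 \text{ for all } i \in M_0\}, \qquad J := \{i \in M_0 : \ell_i = 0 \text{ on } K\}.$$
The set $J$ is the subspace component. It contains all the equality constraints. We also assume:
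\begin{itemize}
\item[(S2)] $g := (g_i)_{i \in J}$ is continuous near $\hat{u}$.
\end{itemize}
We put
$$\ell := (\ell_i)_{i \in J}, \quad L := \operatorname{span}\{\ell_i : i \in J\}, \quad r := \dim L, \quad V := \ker \ell, \quad \Lambda := \ell(\R^d).$$
Thus $K \subset V$, $\dim V = d-r$ and $\dim \Lambda = r$. Adding one vector of $K$ for each index of $M_0 \setminus J$, we find $v_0$ such that
\begin{equation}\label{v0}
v_0 \in K, \qquad \ell_i(v_0) > 0 \quad (i \in M_0 \setminus J).
\end{equation}
If $\ell(v) \geq 0$, then $v + sv_0 \in K$ for large $s$, and so $\ell(v) = 0$. Hence
\begin{equation}\label{Lambda}
\Lambda \cap \R^J_+ = \{0\}.
\end{equation}
A set $I \subset J$ is called positively dependent if $(\ell_i)_{i \in I}$ is so.

\begin{definition}\label{defQ}
A nonempty set $I \subset J$ is \emph{flat} if, for some open neighborhood $\Omega$ of $\hat{u}$ on which $g$ is continuous, the following two properties hold on the open set
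$$O_I := \{u \in \Omega : g_i(u) < 0 \text{ for all } i \in I\}.$$
\begin{itemize}
\item[(i)] $g_I$ is radially Lipschitz at every point of $O_I$.
\item[(ii)] At almost every point of $O_I$ the gradients of the $g_i$, $i \in I$, exist and are linearly dependent.
\end{itemize}
In particular $I$ is flat if $O_I = \emptyset$. A subset of $J$ is \emph{degenerate} if it contains a flat set. A subset $I$ of $J$ is \emph{critical} if it has $r+1$ elements, is positively dependent, and $(\ell_i)_{i \in I}$ spans $L$. Our qualification is the following.
\begin{itemize}
\item[(Q)] (S1) and (S2) hold, and every critical set is degenerate.
\end{itemize}
\end{definition}

\begin{proposition}\label{compare}
Consider constraints $g^k \geq 0$ and $e^j = 0$ which satisfy {\rm (S1)} and {\rm (S2)}. Each of the two following conditions implies {\rm (Q)}.
\begin{itemize}
\item[(a)] The $De^j(\hat{u})$ are linearly independent, and some $v$ satisfies $De^j(\hat{u})v = 0$ for all $j$ and $Dg^k(\hat{u})v > 0$ for all active $k$.
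\item[(b)] There is no nontrivial relation $\sum_k \mu_k Dg^k(\hat{u}) + \sum_j \lambda_j De^j(\hat{u}) = 0$, over the active constraints and with $\mu_k \geq 0$, for which points $u$ arbitrarily near $\hat{u}$ satisfy $\mu_k g^k(u) < 0$ whenever $\mu_k \neq 0$ and $\lambda_j e^j(u) < 0$ whenever $\lambda_j \neq 0$.
\end{itemize}
If moreover $(g_i)_{i \in J}$ is G\^ateaux differentiable or Lipschitz near $\hat{u}$, then each of the two following conditions implies {\rm (Q)}.
\begin{itemize}
\item[(c)] The gradients of the $g_i$, $i \in J$, have rank at most $r$ almost everywhere near $\hat{u}$.
\item[(d)] For each positively dependent $I \subset J$, the gradients of the $g_i$, $i \in I$, are linearly dependent almost everywhere near $\hat{u}$.
\end{itemize}
\end{proposition}

Condition (a) is that of \cite[Theorems 4.7 and 4.8]{BN}, by Lemma 4.4 of that paper, and (b) is quasinormality. Condition (c) follows from constant rank of the subspace component, hence from the condition of Janin. Condition (d) follows from constant positive linear dependence.

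\begin{proof}
Let $I$ be critical. If $I$ contains both $e^j$ and $-e^j$ for some $j$, then $O_I = \emptyset$. Under (a) this is always so, since $J$ consists of the $r$ pairs $\pm e^j$. If $I$ contains no such pair, a vanishing convex combination of $(\ell_i)_{i \in I}$ gives a nontrivial relation, and the points of $O_I$ satisfy the sign conditions in (b). So under (b) we have $O_I = \emptyset$ for small $\Omega$. Under (c) or (d), $I$ is flat by definition.
\end{proof}

From now on we translate the variable so that $\hat{u} = 0$. The first two lemmas contain the analysis. The first is a form of \cite[3.1.8]{Fe}, and we include its proof.

\begin{lemma}\label{pieces}
Let $\Phi : \R^d \to \R^J$ be continuous, and radially Lipschitz at every point. Then $\R^d$ is a countable union of compact sets on each of which $\Phi$ is Lipschitz.
\end{lemma}

\begin{proof}
For $k \geq 1$ let $\Sigma_k(u)$ be the set of the unit vectors $v$ such that $\|\Phi(u+sv) - \Phi(u)\| \leq ks$ for $0 < s \leq 1/k$. These closed sets increase with $k$ and cover the unit sphere. Let $A_k$ be the set of the points $u$ for which the complement of $\Sigma_k(u)$ has normalized measure at most $2^{-d-2}$. The $A_k$ cover $\R^d$.

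Let $u,u' \in A_k$ with $0 < \rho := |u-u'| \leq 1/k$. The ball of radius $\rho/2$ about their midpoint lies in the balls of radius $\rho$ about $u$ and $u'$, and has $2^{-d}$ times their volume. So it contains a point whose directions from $u$ and from $u'$ belong to $\Sigma_k(u)$ and $\Sigma_k(u')$ respectively. Therefore $\|\Phi(u) - \Phi(u')\| \leq 2k\rho$. It remains to cut each $A_k$ into countably many pieces of diameter at most $1/k$ and to take their closures.
\end{proof}

We fix one neighborhood $\Omega$ on which $g$ is continuous and which serves for all the flat sets.

\begin{lemma}\label{generic}
Let $B \subset \Omega$ be a closed ball, let $\Psi : \R^d \times \R \to V$ be of class $C^\infty$, and let $\delta > 0$. There exist $b \in V$ with $|b| \leq \delta$ and a continuous mapping $\tilde{g} : B \to \R^J$ with the following properties.
\begin{itemize}
\item[(i)] $g + \delta\one \leq \tilde{g} \leq g + 4\delta\one$ on $B$.
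\item[(ii)] If $u \in B$ and $\Psi(u,\tau) = b$ for some $\tau$, then $\tilde{g}_I(u) \neq 0$ for every degenerate set $I$ with $r+1$ elements.
\end{itemize}
\end{lemma}

\begin{proof}
For a flat set $I'$ put $T_{I'} := \{u \in B : g_i(u) \leq -\delta \text{ for all } i \in I'\}$. This is a compact subset of $O_{I'}$. For $i \in J$ choose a smooth function $\chi_i : \R^d \to [0,1]$ with compact support in $\bigcup O_{I'}$ and equal to $1$ near $\bigcup T_{I'}$, both unions being over the flat sets which contain $i$. Choose also a polynomial $P_i$ with $|P_i - g_i| \leq \delta$ on $B$, and put
$$\bar{g}_i := P_i + \chi_i \cdot (g_i - P_i).$$
The mapping $\bar{g}$ is defined, continuous and radially Lipschitz on all of $\R^d$. We have $\|\bar{g} - g\| \leq \delta$ on $B$, and $\bar{g}_{I'} = g_{I'}$ near $T_{I'}$ for each flat $I'$.

By Lemma \ref{pieces} there are compact sets $A_j$, $j \in \N$, which cover $\R^d$, and Lipschitz mappings $\Phi^j : \R^d \to \R^J$ with $\Phi^j = \bar{g}$ on $A_j$. A subset of a line has at most countably many isolated points. By Fubini's theorem, almost every $u \in A_j$ is therefore an accumulation point of $A_j$ along each of the $d$ coordinate lines through $u$. At such a point the gradients of $\Phi^j_i$ and $\bar{g}_i$ agree whenever both exist. With Rademacher's theorem and Definition \ref{defQ} we obtain a null set $Z \subset \R^d$ with the following property. For all $j$, all flat $I'$ and all $u \in (A_j \cap T_{I'}) \setminus Z$, the mapping $\Phi^j$ is Fr\'echet differentiable at $u$ and the $D\Phi^j_i(u)$, $i \in I'$, are linearly dependent.

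By (M2) choose $b$ with $|b| \leq \delta$ such that $N := \Psi^{-1}(b)$ is empty or a manifold of dimension $r+1$ in which $Z \times \R$ is null. Let $I$ have $r+1$ elements and contain the flat set $I'$. The mapping $(u,\tau) \mapsto \Phi^j_I(u)$ from $N$ to $\R^I$ has a singular differential at almost every point of $N \cap ((A_j \cap T_{I'}) \times \R)$. Applying (M1) for each $j$, we see that
$$\{\bar{g}_I(u) : (u,\tau) \in N, \ u \in T_{I'}\}$$
is null in $\R^I$. There are finitely many pairs $(I,I')$, so we can choose $\varepsilon \in (2\delta,3\delta)^J$ such that $-\varepsilon_I$ avoids this set for every pair.

The mapping $\tilde{g} := \bar{g} + \varepsilon$ satisfies (i). If $u \in B$ and $\tilde{g}_I(u) = 0$, then $u \in T_{I'}$ by (i), and $\bar{g}_I(u) = -\varepsilon_I$. Hence no point $(u,\tau)$ lies in $N$, which is (ii).
\end{proof}

The next definition and the next two lemmas involve only the linear mapping $\ell$. Let $\D$ be a family of positively dependent subsets of $J$, each with $r+1$ elements. Then
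\begin{equation}\label{max}
\max_{i \in I} y_i \geq 0 \qquad (y \in \Lambda, \ I \in \D).
\end{equation}
Let $\Delta(\D)$ be the set of the points of the unit simplex of $\R^J$ whose support contains no member of $\D$. It is a finite simplicial complex. For $y \notin \R^J_+$ put $\nu(y) := y^-/\sum_i y_i^-$. By (\ref{Lambda}) and (\ref{max}), $\nu$ maps $\Lambda \setminus \{0\}$ into $\Delta(\D)$.

\begin{definition}\label{deflink}
Such a family $\D$ is \emph{linking} if $\nu : \Lambda \setminus \{0\} \to \Delta(\D)$ induces a nonzero homomorphism on $\tilde{H}_{r-1}$.
\end{definition}

\begin{lemma}\label{critical}
The family of all the critical sets is linking.
\end{lemma}

\begin{proof}
Let $\D$ be this family. We first show that a positively dependent set $A \subset J$ whose forms span $L$ contains a critical set. Take a minimal positively dependent subset $A'$ of $A$. By minimality, the linear relations among its forms are the multiples of one relation with positive coefficients. Remove one index from $A'$, complete the remaining forms to a basis of $L$ with indices of $A$, and put the removed index back. The resulting set is critical.

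If $r = 0$, it follows that $\Delta(\D)$ is empty, as is $\Lambda \setminus \{0\}$, and we are done. Let $r \geq 1$. The image of $\Delta(\D)$ under $\xi \mapsto \sum_i \xi_i \ell_i$ is a finite union of polytopes, each of which misses $0$ or lies in a proper subspace of $L$. So there are arbitrarily small $\theta \in L$ such that $\Phi(\xi) := \sum_i \xi_i \ell_i - \theta$ maps $\Delta(\D)$ into $L \setminus \{0\}$. If $\theta$ is small enough, all the unit vectors $w$ of $V^\perp$ satisfy
$$\langle \Phi(\nu(\ell(w))), w \rangle = -\frac{\sum_i (\ell_i(w)^-)^2}{\sum_i \ell_i(w)^-} - \theta(w) < 0.$$
Identify $L$ with $V^\perp$ by the scalar product. On the unit sphere, $\Phi \circ \nu \circ \ell$ is then linearly homotopic in $L \setminus \{0\}$ to $w \mapsto -w$. Hence $\nu$ is nonzero on $\tilde{H}_{r-1}$.
\end{proof}

A linking family may be smaller. For the four forms $\pm w_1, \pm w_2$ on $\R^2$ all four triples are critical, whereas one triple containing $\pm w_1$ and one containing $\pm w_2$ already form a linking family.

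With a family $\D$ as above, linking or not, we associate the sets
$$Y := \{y \in \R^J : \max_{i \in I} y_i > 0 \text{ for all } I \in \D\}, \quad C := \R^J_+ \times \{0\}, \quad G := (Y \times V) \setminus C.$$

\begin{lemma}\label{topology}
The set $Y$ is open and contractible, and $\tilde{H}_k(G) = 0$ for $k < d-1$. Let $\pi$ be a linear projection of $\R^d$ onto $V$, let $\delta > 0$ and $b \in V$, and put
$$\alpha(u) := (\ell(u) + \delta\one, \ \pi u - b).$$
Then $\alpha^{-1}(C)$ is compact. If it lies in the interior of a closed ball $B$, then $\alpha : (B,\partial B) \to (Y \times V, G)$ is nonzero on $H_d$ if and only if $\D$ is linking.
\end{lemma}

\begin{proof}
The homotopy $y + s(y^- + \one)$, $0 \leq s \leq 1$, deforms $Y$ within itself into the convex set $(0,+\infty)^J \subset Y$. So $Y$ is contractible.

Put $\Gamma := Y \setminus \R^J_+$. We claim that $\nu : \Gamma \to \Delta(\D)$ is a homotopy equivalence. If $J$ is empty, so are both sets. Otherwise $\iota(\xi) := (2\operatorname{card}J)^{-1}\one - \xi$ maps $\Delta(\D)$ into $\Gamma$. The segment from $y \in \Gamma$ to $\iota(\nu(y))$ lies in $\Gamma$, since the positive coordinates of $y$ stay positive on it and a smallest coordinate of $y$ stays negative. The segment from $\xi$ to $\nu(\iota(\xi))$ lies in the face which supports $\xi$. This proves the claim.

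The complex $\Delta(\D)$ contains all the faces of the simplex with at most $r$ vertices. Hence $\tilde{H}_k(\Gamma) = 0$ for $k < r-1$. We have $(Y \times V, G) = (Y,\Gamma) \times (V, V \setminus \{0\})$. By (\ref{kunneth}) and the exact sequences of the pairs, $\tilde{H}_k(G) \cong \tilde{H}_{k-d+r}(\Gamma)$, which vanishes for $k < d-1$.

By (\ref{max}), $\alpha$ takes its values in $Y \times V$. Identify $\R^d$ with $W \times V$, where $W := \ker \pi$. Then $\alpha^{-1}(C) = P \times \{b\}$, where $P := \{w \in W : \ell(w) + \delta\one \geq 0\}$ is nonempty, convex, and compact by (\ref{Lambda}). So the inclusion of $(B,\partial B)$ in $(W, W \setminus P) \times (V, V \setminus \{b\})$ is an isomorphism in homology. Moreover $\alpha$ is the product of $\ell + \delta\one$ and of a translation. By naturality, $\alpha$ is nonzero on $H_d$ if and only if
$$W \setminus P \to \Delta(\D), \qquad w \mapsto \nu(\ell(w) + \delta\one),$$
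is nonzero on $\tilde{H}_{r-1}$. On a large sphere of $W$, letting $\delta$ decrease to $0$ gives a homotopy from this mapping to $\nu \circ \ell$. Since $\ell : W \to \Lambda$ is an isomorphism, the proof is complete.
\end{proof}

We can now prove the covering theorem. By Lemma \ref{critical}, its assumption on the constraints holds under (Q).

\begin{theorem}\label{cover}
Assume {\rm (S1)} and {\rm (S2)}, and that there is a linking family $\D$ of degenerate sets. Let $\psi$ be a mapping with values in $V$ which is continuous near $0$ and Fr\'echet differentiable at $0$, with $\psi(0) = 0$ and $D\psi(0)v = v$ for all $v \in V$. Then for every small enough $a \in V$ there is a point $u(a)$ such that
$$g(u(a)) \geq 0, \qquad \psi(u(a)) = a, \qquad u(a) = a + o(|a|).$$
\end{theorem}

\begin{proof}
The mapping $\pi := D\psi(0)$ is a projection onto $V$. By (\ref{Lambda}) and homogeneity there is $c > 0$ such that
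\begin{equation}\label{linear}
2c|u| \leq \|\ell(u)^-\| + |\pi u| \qquad (u \in \R^d).
\end{equation}
Choose a closed ball $B \subset \Omega$, of center $0$ and radius $\rho$, on which $\psi$ is continuous and $\|g(u) - \ell(u)\| + |\psi(u) - \pi u| \leq c|u|$. Put $g^\tau := (1-\tau)\ell + \tau g$ and $\psi^\tau := (1-\tau)\pi + \tau\psi$. Then
\begin{equation}\label{apriori}
c|u| \leq \|g^\tau(u)^-\| + |\psi^{\tau'}(u)| \qquad (u \in B, \ \tau,\tau' \in [0,1]).
\end{equation}

Fix $a \in V$ with $|a| < c\rho$, and suppose that no $u \in B$ satisfies $g(u) \geq 0$ and $\psi(u) = a$. By the compactness of $B$ and the differentiability of $g$ at $0$, we can choose $\delta > 0$ such that $|a| + 6\delta < c\rho$ and
\begin{align}
\|g(u)^-\| + |\psi(u) - a| &> 6\delta && (u \in B), \label{gap}\\
\|g(u) - \ell(u)\| &< \delta && (|u| \leq 5\delta/c). \label{small}
\end{align}
Take a polynomial mapping $\tilde{\psi} : \R^d \to V$ with $|\tilde{\psi} - \psi| \leq \delta$ on $B$, and put
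$$\Psi(u,\tau) := (1-\tau)\pi u + \tau(\tilde{\psi}(u) - a).$$
Let $b$ and $\tilde{g}$ be given by Lemma \ref{generic}. We define two homotopies from $B$ to $E := \R^J \times V$, for $\tau \in [0,1]$:
\begin{align*}
\Theta_\tau(u) &:= \big((1-\tau)(\ell(u) + \delta\one) + \tau\tilde{g}(u), \ \pi u - b\big),\\
\Theta'_\tau(u) &:= \big(\tilde{g}(u), \ \Psi(u,\tau) - b\big).
\end{align*}
Here $\Theta_1 = \Theta'_0$, and $\Theta_0$ is the mapping $\alpha$ of Lemma \ref{topology}. By (\ref{linear}), $\alpha^{-1}(C)$ lies in the interior of $B$. We claim that \emph{whenever one of these mappings sends a point $u$ into $C$, we have $u \notin \partial B$ and the image of $u$ lies in $Y \times V$.}

Suppose that $\Theta_\tau(u) = (y,0) \in C$. We have $g^\tau(u) + \delta\one \leq y \leq g^\tau(u) + 4\delta\one$ and $|\pi u| \leq \delta$. So (\ref{apriori}) gives $c|u| \leq 5\delta < c\rho$. By (\ref{small}), $y_i > \ell_i(u)$ for all $i \in J$. Hence $y \in Y$ by (\ref{max}).

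Suppose that $\Theta'_\tau(u) \in C$. Then $\|g(u)^-\| \leq 4\delta$ and $|\psi^\tau(u)| \leq |a| + 2\delta$. So (\ref{apriori}) gives $c|u| \leq |a| + 6\delta < c\rho$. Moreover $\tilde{g}(u) \geq 0$, and $\tilde{g}_I(u) \neq 0$ for every $I \in \D$ by Lemma \ref{generic}. Hence $\tilde{g}(u) \in Y$, and the claim is proved.

Thus $\Theta$ and $\Theta'$ are homotopies of mappings of pairs
$$(B,\partial B) \to \big((Y \times V) \cup (E \setminus C), \ E \setminus C\big).$$
If $\Theta'_1(u) \in C$, then $\|g(u)^-\| \leq 4\delta$ and $|\psi(u) - a| \leq 2\delta$, contrary to (\ref{gap}). So $\Theta'_1$ maps all of $B$ into $E \setminus C$, and $\alpha$ is zero on $H_d$ as a mapping into this pair. The sets $Y \times V$ and $E \setminus C$ are open, and their intersection is $G$. By excision, $\alpha$ is zero on $H_d$ as a mapping into $(Y \times V, G)$. This contradicts Lemma \ref{topology}.

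Therefore some $u = u(a) \in B$ satisfies $g(u) \geq 0$ and $\psi(u) = a$. By (\ref{apriori}), $|u| \leq |a|/c$. Finally (\ref{linear}), applied to $u - a$, gives
\[
2c|u-a| \leq \|\ell(u) - g(u)\| + |\pi u - \psi(u)| = o(|a|). \qedhere
\]
\end{proof}

\begin{theorem}\label{rule}
Let $\hat{u}$ be a local solution of the problem
\[
\left\{
\begin{array}{cl}
{\rm Maximize} & \varphi_0(u)\\
{\rm when} & u \in U, \quad \varphi_k(u) \geq 0 \ \ (1 \leq k \leq q), \quad F(u) = 0,
\end{array}
\right.
\]
where $F$ takes its values in $\R^m$ and $\varphi_k(\hat{u}) = 0$ for $k \geq 1$. Assume the following.
\begin{itemize}
\item[(i)] $\varphi_0,\dots,\varphi_q$ and $F$ are Fr\'echet differentiable at $\hat{u}$, and $F$ is continuous near $\hat{u}$.
\item[(ii)] The constraints of $U$ satisfy {\rm (Q)}; or, more generally, they satisfy {\rm (S1)} and {\rm (S2)} and have a linking family of degenerate sets.
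\end{itemize}
Then there exist $\lambda_0,\dots,\lambda_q \geq 0$, $p \in \R^{m*}$ and $\mu_i \geq 0$, $i \in M_0$, such that $(\lambda_0,\dots,\lambda_q,p) \neq 0$ and
\begin{equation}\label{kkt}
\sum_{k=0}^q \lambda_k D\varphi_k(\hat{u}) + p \circ DF(\hat{u}) + \sum_{i \in M_0} \mu_i Dg_i(\hat{u}) = 0.
\end{equation}
In particular, if $u \in U$ is the only constraint, one can take $\lambda_0 = 1$.
\end{theorem}

\begin{proof}
As before $\hat{u} = 0$. Consider the convex cone
$$T := \big\{\big((D\varphi_k(0)v - s_k)_{0 \leq k \leq q}, \ DF(0)v\big) : v \in K, \ s_k \geq 0\big\} \subset \R^{q+1} \times \R^m.$$
If $T$ is not the whole space, some nonzero linear form $(\lambda,p)$ is nonpositive on it. Then $\lambda \geq 0$, and $\sum_k \lambda_k D\varphi_k(0) + p \circ DF(0)$ is nonpositive on $K$. The lemma of Farkas gives (\ref{kkt}).

Suppose that $T$ is the whole space. Adding a suitable vector of $K$ to the vector $v_0$ of (\ref{v0}), we obtain $v \in K$ such that
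$$DF(0)v = 0, \qquad D\varphi_k(0)v > 0 \quad (0 \leq k \leq q), \qquad \ell_i(v) > 0 \quad (i \in M_0 \setminus J).$$
Since $DF(0)$ maps $V$ onto $\R^m$, it has a linear right inverse $R : \R^m \to V$. Let $\pi_0$ be the orthogonal projection onto $V$, and put
$$\psi(u) := \pi_0 u + R\big(F(u) - DF(0)\pi_0 u\big).$$
This mapping satisfies the assumptions of Theorem \ref{cover}, and $DF(0) \circ \psi = F$. For small $s > 0$ we get $u_s = sv + o(s)$ with $g(u_s) \geq 0$ and $F(u_s) = DF(0)(sv) = 0$. For small $s$ we also have $g_i(u_s) > 0$ for $i \notin J$, by (S1), and $\varphi_k(u_s) > \varphi_k(0)$ for all $k$. This contradicts the optimality of $0$.
\end{proof}

\begin{corollary}\label{rank}
Let $e$ be a mapping with values in $\R^m$ which is continuous and radially Lipschitz at every point near $\hat{u}$, and Fr\'echet differentiable at $\hat{u}$. Assume that, almost everywhere near $\hat{u}$, its Jacobian matrix exists and has rank at most that of $De(\hat{u})$. Then for each $v \in \ker De(\hat{u})$ there are points $u_s = \hat{u} + sv + o(s)$, for small $s > 0$, with $e(u_s) = e(\hat{u})$. If $\varphi$ is Fr\'echet differentiable at $\hat{u}$ and has a local maximum there on $\{e = e(\hat{u})\}$, then $D\varphi(\hat{u}) + p \circ De(\hat{u}) = 0$ for some $p \in \R^{m*}$.
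\end{corollary}

\begin{proof}
For the constraints $\pm(e^j - e^j(\hat{u})) \geq 0$ we have $V = \ker De(\hat{u})$, and every set of $r+1$ of them is flat. So (Q) holds. Apply Theorem \ref{cover}, with a projection as $\psi$, and Theorem \ref{rule}.
\end{proof}

The next result is the converse of Theorem \ref{rule}. Together they show that, for given forms $\ell_i$, the degeneracy of the members of $\D$ guarantees the multiplier rule if and only if $\D$ is linking.

\begin{theorem}\label{converse}
Let $(\ell_i)_{i \in J}$ be finitely many linear forms which generate $\R^{r*}$ as a convex cone. Let $\D$ be a family of positively dependent subsets of $J$ with $r+1$ elements which is not linking. Then there are mappings $g$ and $F$ of the variable $(w,z,\tau) \in \R^r \times \R^3 \times \R$, with values in $\R^J$ and $\R^3$, which have the following properties.
\begin{itemize}
\item[(i)] They vanish at $0$, they are locally Lipschitz and everywhere Fr\'echet differentiable, and $Dg_i(0)(w,z,\tau) = \ell_i(w)$.
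\item[(ii)] Every member of $\D$ is flat.
\item[(iii)] The origin maximizes $\tau$ under the constraints $g \geq 0$ and $F = 0$, and the conclusion of Theorem \ref{rule} is false.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma \ref{topology} to $u = (w,z) \in \R^{r+3}$, with $V = \R^3$ and $\alpha(u) = (\ell(w) + \one, z)$. The open set $G$ is obtained from the contractible open set $Y \times \R^3$ by removing a closed subset of a subspace of codimension $3$. By general position it is simply connected. Its reduced homology vanishes below degree $r+2$, so $\pi_{r+2}(G) \cong H_{r+2}(G)$ by the theorem of Hurewicz.

Since $\D$ is not linking, the restriction of $\alpha$ to a large sphere is zero in $H_{r+2}(G)$. It therefore extends to a continuous mapping of the ball into $G$. Thus there is a continuous mapping $\beta$ with compact support such that $\alpha + \beta$ maps all of $\R^{r+3}$ into $G$. As $G$ is open, we may take $\beta$ of class $C^\infty$ by mollification. Put
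$$(g,F)(u,\tau) := \tau^2(\alpha + \beta)(u/\tau^2) = (\ell(w) + \tau^2\one, \ z) + \tau^2\beta(u/\tau^2) \qquad (\tau \neq 0),$$
and $(g,F)(u,0) := (\ell(w),z)$. The term $\tau^2\beta(u/\tau^2)$, extended by $0$, is smooth outside the origin, has bounded derivatives near the origin, and is $O(\tau^2)$. This gives (i).

For $I \in \D$ we have $\max_{i \in I} g_i \geq 0$ everywhere, by the definition of $Y$ if $\tau \neq 0$ and by (\ref{max}) if $\tau = 0$. So $O_I = \emptyset$, which gives (ii).

The value of $(g,F)$ lies in $C$ only at the origin, which is therefore the only feasible point. Relation (\ref{kkt}) says that $\lambda_0\tau + p(z) + \sum_i \mu_i\ell_i(w)$ vanishes identically. This forces $(\lambda_0,p) = 0$.
\end{proof}

\section{Weak Pontryagin principles with interior optimal controls}
In this section and the next one, the differentials of $f_t$ and $\phi_t$ are taken at $(\hat{x}_t,\hat{u}_t)$. Here we apply the rank condition to the system itself. For (De), let $E_h(u_0,\dots,u_h)$ be the state $x_{h+1}$ which is reached from $\sigma$ with the controls $u_0,\dots,u_h$.

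\begin{theorem}\label{normal}
Let $(\underline{\hat{x}},\underline{\hat{u}})$ solve $(P^j_e)$ for some $j \in \{1,2,3\}$. Assume the following.
\begin{itemize}
\item[(i)] $\hat{u}_t$ is interior to $U_t$ for each $t$.
\item[(ii)] $\phi_t$ and $f_t$ are Fr\'echet differentiable at $(\hat{x}_t,\hat{u}_t)$ for each $t$.
\item[(iii)] Each $f_t$ is Fr\'echet differentiable or Lipschitz on a neighborhood of $(\hat{x}_t,\hat{u}_t)$.
\item[(iv)] For infinitely many $h$, the rank of $DE_h$ at almost every point near $(\hat{u}_0,\dots,\hat{u}_h)$ is at most its rank at $(\hat{u}_0,\dots,\hat{u}_h)$.
\end{itemize}
Then there is a sequence $(p_t)_{t \geq 1}$ in $\R^{n*}$ with the following properties.
\begin{itemize}
\item[(AE)] $p_t = p_{t+1} \circ D_1f_t + D_1\phi_t$ for all $t \geq 1$.
\item[(WM)] $p_{t+1} \circ D_2f_t + D_2\phi_t = 0$ for all $t \geq 0$.
\end{itemize}
\end{theorem}

\begin{proof}
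By (iii), $|E_h(u') - E_h(u)| = O(|u'-u|)$ as $u' \to u$, for each $u$ near $(\hat{u}_0,\dots,\hat{u}_h)$. So $E_h$ is continuous and radially Lipschitz there, and it is differentiable almost everywhere by Stepanov's theorem.

Take $h \geq 1$ as in (iv), and regard $S_h$ as a function of the controls. Theorem \ref{reduction} and Corollary \ref{rank} give $p_{h+1}$ such that $DS_h + p_{h+1} \circ DE_h = 0$ at $(\hat{u}_0,\dots,\hat{u}_h)$. Define $p_h,\dots,p_1$ by (AE). By the chain rule, the value of $DS_h + p_{h+1} \circ DE_h$ on $(v_0,\dots,v_h)$ is $\sum_{t=0}^h (p_{t+1} \circ D_2f_t + D_2\phi_t)v_t$. Hence (WM) holds for $t \leq h$.

Now (AE) and (WM) form a system of scalar linear equations in the coordinates of the $p_t$. Each equation involves finitely many unknowns, and we have shown that each finite subsystem has a solution. So sending each row of coefficients to its right-hand side defines a linear form on the span of the rows. Extend this form to the space of all finitely supported sequences. Its values on the canonical basis solve the whole system.
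\end{proof}

\section{Weak Pontryagin principles with constrained controls}
We now take control sets of the form
\begin{equation}\label{Ut}
U_t = \{u \in \R^d : g^k_t(u) \geq 0 \ \ (1 \leq k \leq m_i), \quad e^j_t(u) = 0 \ \ (1 \leq j \leq m_e)\},
\end{equation}
and we put $I^s_t := \{k : g^k_t(\hat{u}_t) = 0\}$. Condition (Q) can be checked one date at a time, and a different case of Proposition \ref{compare} may be used at each date.

\begin{lemma}\label{product}
Suppose that the constraints of $U_t$ satisfy {\rm (Q)} at $\hat{u}_t$ for $0 \leq t \leq h$. Then all these constraints together, as functions of $(x_1,\dots,x_h,u_0,\dots,u_h)$, satisfy {\rm (Q)} at $(\hat{x}_1,\dots,\hat{x}_h,\hat{u}_0,\dots,\hat{u}_h)$.
\end{lemma}

\begin{proof}
Let $J_t$, $L_t$ and $r_t$ refer to the date $t$. The cone $K$ of the whole system is a product. So $J$ is the disjoint union of the $J_t$, $L$ is the direct sum of the $L_t$, and $r = \sum_t r_t$. Conditions (S1) and (S2) follow.

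Let $I$ be critical. The forms indexed by $I \cap J_t$ span $L_t$. By counting, they are a basis of $L_t$ for every date except one, say $t_0$, at which there are $r_{t_0} + 1$ of them. A vanishing convex combination of $(\ell_i)_{i \in I}$ is thus carried by $I \cap J_{t_0}$. This set is therefore critical for the date $t_0$, and it contains a flat set. A flat set remains flat when variables are added on which its functions do not depend.
\end{proof}

\begin{theorem}\label{thDi}
Let $(\underline{\hat{x}},\underline{\hat{u}})$ solve $(P^j_i)$ for some $j \in \{1,2,3\}$, with $U_t$ given by (\ref{Ut}). Assume the following for each $t \in \N$.
\begin{itemize}
\item[(i)] $\phi_t$ is Fr\'echet differentiable at $(\hat{x}_t,\hat{u}_t)$.
\item[(ii)] Each component $f^\alpha_t$ with $f^\alpha_t(\hat{x}_t,\hat{u}_t) = \hat{x}^\alpha_{t+1}$ is Fr\'echet differentiable at $(\hat{x}_t,\hat{u}_t)$. The other components are lower semicontinuous and G\^ateaux differentiable there.
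\item[(iii)] The constraints of $U_t$ satisfy {\rm (Q)} at $\hat{u}_t$.
\item[(iv)] If $t \geq 1$, the matrix of $D_{G,1}f_t$ is invertible, or it has nonnegative entries and a positive diagonal.
\end{itemize}
Then there exist $\lambda_0 \in \R$, a sequence $(p_t)_{t \geq 1}$ in $\R^{n*}$, and real numbers $\lambda_{t,j}$ and $\mu_{t,k}$, for $t \in \N$, $1 \leq j \leq m_e$ and $k \in I^s_t$, with the following properties.
\begin{itemize}
\item[(NN)] $(\lambda_0,p_1) \neq (0,0)$.
\item[(Si)] $\lambda_0 \geq 0$, $p_t \geq 0$ and $\mu_{t,k} \geq 0$.
\item[(S$\ell$)] $p^\alpha_{t+1} \cdot (f^\alpha_t(\hat{x}_t,\hat{u}_t) - \hat{x}^\alpha_{t+1}) = 0$ for all $t \geq 0$ and all $\alpha$.
\item[(AE)] $p_t = p_{t+1} \circ D_{G,1}f_t + \lambda_0 D_1\phi_t$ for all $t \geq 1$.
\item[(WM)] For all $t \geq 0$,
$$p_{t+1} \circ D_{G,2}f_t + \lambda_0 D_2\phi_t + \sum_{j=1}^{m_e} \lambda_{t,j} De^j_t(\hat{u}_t) + \sum_{k \in I^s_t} \mu_{t,k} Dg^k_t(\hat{u}_t) = 0.$$
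\end{itemize}
\end{theorem}

\begin{proof}
Let $N_t$ be the convex cone generated by the $\pm De^j_t(\hat{u}_t)$ and by the $Dg^k_t(\hat{u}_t)$, $k \in I^s_t$. It is finitely generated, hence closed.

Fix $h \geq 1$ and consider the problem of Theorem \ref{reduction}. The constraints $x_t \in X_t$ and the inactive components of (Di) hold on a neighborhood of the solution. We apply Theorem \ref{rule} with $\varphi_0 = S_h$, with the active components of the $f_t(x_t,u_t) - x_{t+1}$ as $\varphi_1,\dots,\varphi_q$, without $F$, and with the control constraints as the constraints of $U$. Lemma \ref{product} allows this. We give the multiplier $0$ to the inactive components of (Di). We obtain a nonzero and nonnegative family $(\lambda^h_0,p^h_1,\dots,p^h_{h+1})$ which satisfies (S$\ell$) and (AE) for $t \leq h$, and also
\begin{equation}\label{cone}
-\big(p^h_{t+1} \circ D_{G,2}f_t + \lambda^h_0 D_2\phi_t\big) \in N_t \qquad (0 \leq t \leq h).
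\end{equation}

We bound the adjoint variables as in \cite{BN}. In both cases of (iv) there is $c_t$ such that $|p| \leq c_t|p \circ D_{G,1}f_t|$ for all $p \geq 0$. By (AE) and induction there are constants $C_t$, independent of $h$, such that
$$|p^h_t| \leq C_t(\lambda^h_0 + |p^h_1|) \qquad (1 \leq t \leq h+1).$$
Hence $\lambda^h_0 + |p^h_1| > 0$, and we normalize this number to $1$. A diagonal extraction gives a subsequence along which $\lambda^h_0 \to \lambda_0$ and $p^h_t \to p_t$ for each $t$. The limits are nonnegative and satisfy (NN), (S$\ell$) and (AE). They also satisfy (\ref{cone}) for every $t$, because $N_t$ is closed. Expressing these elements of $N_t$ by means of its generators gives the $\lambda_{t,j}$, the $\mu_{t,k} \geq 0$, and (WM).
\end{proof}

\begin{theorem}\label{thDe}
Let $(\underline{\hat{x}},\underline{\hat{u}})$ solve $(P^j_e)$ for some $j \in \{1,2,3\}$, with $U_t$ given by (\ref{Ut}). Assume the following for each $t \in \N$.
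\begin{itemize}
\item[(i)] $\phi_t$ and $f_t$ are Fr\'echet differentiable at $(\hat{x}_t,\hat{u}_t)$.
\item[(ii)] $f_t$ is continuous near $(\hat{x}_t,\hat{u}_t)$.
\item[(iii)] The constraints of $U_t$ satisfy {\rm (Q)} at $\hat{u}_t$.
\item[(iv)] If $t \geq 1$, then $D_1f_t$ is invertible.
\end{itemize}
Then the conclusions of Theorem \ref{thDi} hold, except for the sign of the $p_t$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{rule} to the problem of Theorem \ref{reduction}, now with $q = 0$ and $F = (f_t(x_t,u_t) - x_{t+1})_{0 \leq t \leq h}$. This gives a nonzero family $(\lambda^h_0,p^h_1,\dots,p^h_{h+1})$ with $\lambda^h_0 \geq 0$ which satisfies (AE) for $t \leq h$ and (\ref{cone}). By (iv), the estimate $|p| \leq c_t|p \circ D_1f_t|$ holds for all $p$. The passage to the limit is then the same as above.
\end{proof}

\section{Examples on the role of the assumptions}
The first example shows that Corollary \ref{rank} cannot be reduced to the case of independent equations by deleting the others.

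\begin{example}\label{ex1}
Take smooth functions $\beta$ and $\eta$ on $\R$ with compact supports, such that $\beta(s) = -s$ on $[-1,1]$, $\eta = 0$ outside $[-1,1]$, and $\eta(0) = 1$. On $\R^2$ put
$$e^1(u) := u_2 + u_1^2\beta(u_2/u_1^2), \qquad e^2(u) := u_1^2\eta(u_2/u_1^2) \qquad (u_1 \neq 0),$$
and $e(0,u_2) := (u_2,0)$. The mapping $e$ is locally Lipschitz and everywhere differentiable, with $De^1(0)v = v_2$ and $De^2(0) = 0$. At each point one of the two differentials vanishes, so Corollary \ref{rank} applies at $0$. But $e(u_1,0) = (0,u_1^2)$. Hence deleting the equation $e^2 = 0$ enlarges the feasible set in every neighborhood of $0$.
\end{example}

The constant positive generator condition of \cite{AHSS} is weaker than constant rank of the subspace component for data of class $C^1$, and it is a qualification for such data. For inequalities, it holds in particular when a subfamily of the active gradients is not positively dependent at $\hat{u}$ and generates the same convex cone as all of them at each nearby point. Our results do not extend to it.

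\begin{example}\label{ex2}
On $\R$ put $g_1(u) := u + 2u^2\sin(1/u)$, with $g_1(0) := 0$, and
$$g_2(u) := \int_0^u |s| \min(g_1'(s),0) \, ds.$$
Both functions are locally Lipschitz and everywhere differentiable. We have $g_1'(0) = 1$, and $g_2'(u)$ is a nonnegative multiple of $g_1'(u)$ for every $u$. So the condition holds at $0$. Since $g_1'$ is negative on intervals which accumulate at $0$ from the right, $g_2(u) < 0$ for $u > 0$. Also $g_1(u) < 0$ for small $u < 0$. Thus $0$ is a local maximizer of $u$ on $\{g_1 \geq 0, \ g_2 \geq 0\}$. But $1 + \mu_1 g_1'(0) + \mu_2 g_2'(0) = 1 + \mu_1$ does not vanish for $\mu_1 \geq 0$.
\end{example}

Finally, neither part (i) of Definition \ref{defQ} nor (S2) can simply be omitted.

\begin{example}\label{ex3}
Let $\kappa$ be the Cantor function and let $e(u) := \kappa(|u|)^2$ on $(-1,1)$. Since $\kappa(s) = O(s^{\log 2/\log 3})$, we have $e'(0) = 0$. The function $e$ is continuous and $e' = 0$ almost everywhere, yet it vanishes only at $0$. So the conclusions of Corollary \ref{rank} fail.

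On $\R^2$ let $e(u) := u_2$ if $u_2 \neq 0$, and $e(u_1,0) := u_1^2$. This function has a nonzero Fr\'echet differential at $0$ and vanishes only at $0$, so the same conclusions fail. The need for continuity in the multiplier rule was pointed out in \cite{Fer}.
\end{example}

\end{document}
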